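# Learning without Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In Richardson's theory of learning with confidence, each observation acts on beliefs through a vector field, and simultaneous observations add their fields. A learner that follows gradients never goes in circles, however its observations are combined. We prove the converse. If no combination of observations makes a sufficiently rich learner cycle, then each observation acts by gradient ascent on its own objective, in one geometry shared by all observations. The objectives and the geometry are constructed from the updates, and are unique up to a common unit and additive constants. The geometry may have a skew part, and is Riemannian exactly when no equilibrium spirals. Every numerical threshold in the hypotheses of this theorem is optimal. For rich analytic learners, it follows that excluding cycles forces every precompact trajectory to converge. For rich learners that can condition on events, excluding cycles forces natural gradient ascent in the Fisher metric.

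## 1 Introduction

Why should a learner have an objective? Most of machine learning starts from a loss function and a notion of gradient, but an update rule needs neither. Richardson (2025) starts instead from axioms about confidence. He represents each observation by a vector field on belief states, and combines simultaneous observations by adding their fields. His next step, from vector fields to objectives, is a separate assumption (his axiom LB4). That assumption has a benefit: a sum of fields may carry beliefs around a cycle, in violation of his axiom L4, whereas a sum of gradients cannot. We show that a learner with a rich enough language can obtain this benefit in essentially no other way.

**Example 1 (Three harmless observations).** Let beliefs be vectors $\theta\in\mathbb R^3$, and let observation $i$ assert that $\theta_i=0$. Suppose the learner reacts with the field $X_i(\theta)=-\theta_i(e_i+2e_{i+1})$, with indices modulo 3. Each field converges to a state satisfying its observation. Each is even the gradient of $-\theta_i^2/2$ for a suitable inner product. The three observations are also consistent with one another. Yet $X_1+X_2+X_3$ has eigenvalues $-3$ and $\pm\sqrt{-3}$, so a learner that receives all three at once oscillates forever from almost every prior. ∎

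The three inner products in Example 1 are different. A shared one would have prevented the cycle, and so would something slightly more general.

**Example 2 (Skew ascent).** Fix a skew-symmetric matrix $J$, and let observation $\phi$ act by $(I+J)\nabla f_\phi$. A weighted sum of these fields increases the corresponding sum of the $f_\phi$ whenever it moves at all. So this learner never cycles, although it may spiral towards its limit. ∎

**Example 3 (Conditioning and imaging).** Let beliefs be probability distributions $P$. Conditioning on $E$ with partial confidence follows the field $(P|E)-P$. Imaging (Lewis, 1976) along an idempotent map $f$ on worlds follows $f_*P-P$. Both rules are well behaved in isolation. We will see that a rich learner cannot use both without cycling, unless $f$ is the identity or is constant. ∎

Earlier converse results start with part of the answer in hand. Given a single field and a strict Lyapunov function, one can construct a metric in which the field is a gradient away from its equilibria (Bárta, Chill and Fašangová, 2012). Brooks and Maas (2022) determine when such a metric exists across nondegenerate equilibria, and Shoji, Suzuki and Kozachkov (2024) apply the construction to learning rules. These metrics depend on the field, so they say nothing about combinations such as Example 1. Surace et al. (2018) argue that this freedom in the metric weakens the predictive power of gradient-based theories of learning.

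The closest precedent comes from population genetics. Akin (1979, 1982) showed that a field on the simplex which is not a Fisher (Shahshahani) gradient undergoes a Hopf bifurcation when suitable selection gradients are added to it; see also Hofbauer (1985). There the metric and a large family of its gradients are given in advance. We borrow Akin's use of the Hopf bifurcation, but have to find both the metric and the objectives. Related in spirit are the derivation of utility from the absence of cycles by Hurwicz and Richter (1979), and Csiszár's (1991) axioms for full-confidence projections. Lee and Toner (2026) study the different requirement that updates commute. The skew gradients of Example 2 appear in Tudoran (2023) and in Niu, Bi and van Wyk (2026).

**Contributions.** Section 2 defines what it means for a learner to be rich, without reference to any objective or metric, and gives sufficient conditions. Section 3 states the representation theorem: a rich learner avoids cycles if and only if it is an optimizer, in the skew sense of Example 2. That section also derives convergence and shows that the hypotheses are sharp. Section 4 identifies the geometry for learners that can average or condition. All proofs are in the appendices.

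## 2 A Formal Model of Parallel Learning

### 2.1 Parallel Observations

The space $\Theta$ of belief states is a connected smooth manifold of dimension $n$, without boundary. We assume $n\ge3$ unless we say otherwise. A *learner* is a family $(X_\phi)_{\phi\in\Phi}$ of smooth vector fields on $\Theta$. Learning $\phi$ with additive confidence $t$ means following $X_\phi$ for time $t$. In Richardson's notation, $X_\phi=\mathit{Lrn}'_\phi$. We do not assume that limits exist at full confidence. The learner is *analytic* if $\Theta$ and all its fields are real analytic.

A *parallel observation* $\psi=\bigoplus_i w_i\phi_i$ consists of finitely many observations, called its *support*, with relative confidences $w_i>0$. Its field is $X_\psi=\sum_iw_iX_{\phi_i}$. Our main axiom says that parallel observations obey L4 at finite confidence.

> **[P1] No cycles.** No field $X_\psi$ has a nonconstant periodic orbit.

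If a field $X$ vanishes at $\theta$, its derivative $DX(\theta)$ is a linear map of $T_\theta\Theta$ that does not depend on coordinates. We call it the *response* of $X$ at $\theta$.

> **[P2] No spirals.** Every response of every field $X_\psi$ has only real eigenvalues.

**Definition 1.** A *geometry* is a smooth field $G$ of bilinear forms on $\Theta$, not necessarily symmetric, with $G(u,u)>0$ for $u\ne0$. The $G$-gradient of $f$ is defined by $G(\nabla^Gf,\cdot)=df$. A *representation* of a learner is a geometry $G$, together with smooth functions $\mathit{Bel}_\phi:\Theta\to\mathbb R$, such that

$$X_\phi=\nabla^G\mathit{Bel}_\phi\qquad\text{for all }\phi\in\Phi. \qquad\square$$

When $G$ is symmetric, this is axiom LB4.

### 2.2 Rich Learners

A learner with few observations may avoid cycles by accident, so a converse needs a richness assumption. For $\Psi\subseteq\Phi$, define the *response space*

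$$R_\theta(\Psi)=\{DX(\theta):X\in\operatorname{span}\{X_\phi:\phi\in\Psi\},\ X(\theta)=0\},$$

and put $R_\theta=R_\theta(\Phi)$. Its elements are the changes of response available by adjusting confidences while keeping $\theta$ at rest.

**Definition 2.** A set $\Psi$ is *flexible* at $\theta$ if

- **(F1)** the vectors $X_\phi(\theta)$, $\phi\in\Psi$, span $T_\theta\Theta$; and
- **(F2)** for each subspace $U\subseteq T_\theta\Theta$ with $\dim U\le2$, and each $y\notin U$,
$$\{Ay:A\in R_\theta(\Psi),\ A|_U=0\}+U=T_\theta\Theta .$$

A state $\theta$ is *contested* if it is an equilibrium of a parallel observation whose support is flexible at $\theta$ and whose response has at least two eigenvalues on the imaginary axis. Zero counts as such an eigenvalue, and multiplicities are algebraic.

The learner is *rich* if $\Phi$ is flexible at every state and contested states are dense. For an analytic learner we require only one contested state in place of density. □

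Flexibility says that after fixing the response along one or two directions, we can still adjust it along another, up to a component in the fixed directions. A state is contested when a diverse body of evidence balances there and leaves two directions undecided to first order. For instance, if each observation has an opposite, with field $-X_\phi$, then the evidence can cancel completely, and every state at which $\Phi$ is flexible is contested.

Flexibility is typical, both among optimizers and among other learners, and it needs only linearly many observations.

**Proposition 1.** *Let $\Theta\subseteq\mathbb R^n$ be open, let $G$ be a geometry, and let $Y_1,\dots,Y_m$ be any smooth fields, with $m\ge8n$. For almost all polynomials $q_1,\dots,q_m$ of degree at most two, the learner $(Y_i+\nabla^Gq_i)_i$ is flexible at every state.*

There is also a behavioral test. Suppose an observation asserts that some scalar feature has its current value, and let $\xi$ be the differential of that feature. If the learner ignores this observation where it is true, and otherwise reduces the error at unit rate, then its response is $-v\otimes\xi:u\mapsto-\xi(u)v$, for some $v$ with $\xi(v)=1$.

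Say that the learner *corrects features* at $\theta$ if every unit covector $\xi$ has a parallel observation with such a response $-v_\xi\otimes\xi$, and the vectors $v_\xi$ are bounded. No other relationship among the $v_\xi$ is required.

**Proposition 2.** *Suppose the learner corrects features at $\theta$, and the vectors $X_\psi(\theta)$ point in all directions. Then $\Phi$ is flexible at $\theta$. If, in addition, some parallel observation has a response at $\theta$ with at least two eigenvalues of positive real part, then $\theta$ is contested.*

The last condition describes ambiguous evidence. An example is being told that a pair of parameters lies on a circle, while currently believing it to be at the center.

## 3 The Optimizing Representation

The topological assumption below holds for all simply connected spaces, including open convex sets.

**Theorem 3.** *Let $n\ge3$ and $H^1(\Theta;\mathbb R)=0$, and consider a rich learner on $\Theta$.*

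*(a) The learner satisfies P1 if and only if it has a representation.*

*(b) It satisfies P2 if and only if it has a representation in which $G$ is a Riemannian metric.*

*(c) Any two representations are related by $G'=cG$ and $\mathit{Bel}'_\phi=c\,\mathit{Bel}_\phi+c_\phi$, for constants $c>0$ and $c_\phi$.*

Thus a qualitative condition on trajectories produces numerical degrees of belief, measured in one unit across all observations. It also removes the freedom in the metric that is present for a single field.

The proof has three steps.

1. If confidences could adjust the response on a plane without constraint, they could produce a Hopf bifurcation. So on every plane the responses satisfy a linear relation.
2. Flexibility forces these separate relations to be the restrictions of a single reciprocity law, $G(Ax,y)=G(Ay,x)$, with $G$ positive definite. This determines $G$ at each state up to scale.
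3. The scales can be chosen so that all the one-forms $G(X_\phi,\cdot)$ are closed at once.

The second step resembles the classification of maximal-dimensional matrix spaces with real spectrum (de Seguins Pazzis, 2024). That classification does not apply here. The responses of parallel observations form only a cone, may have complex eigenvalues, and may span only $O(n)$ dimensions.

The theorem also has consequences for learners that are not rich.

**Corollary 4.** *(a) Every learner satisfying P1 has a representation on a neighborhood of each contested state.*

*(b) If $H^1(\Theta;\mathbb R)=0$, then a learner has a representation if and only if it can be enlarged to a rich learner satisfying P1. The same holds for Riemannian representations and P2.*

### 3.1 Convergence and Attracting Cycles

Richardson leaves a parallel observation undefined in two situations: when it cycles, and when it has no limit at full confidence. For rich analytic learners, excluding the first also excludes the second, except for trajectories that leave every compact set.

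**Corollary 5.** *Let $H^1(\Theta;\mathbb R)=0$. If a rich analytic learner satisfies P1, then every forward trajectory of every $X_\psi$ that stays in a compact set converges to an equilibrium.*

So chaos or quasi-periodic motion under any one parallel observation implies a periodic orbit under some parallel observation. Smoothness alone would not give convergence, even for Euclidean gradient flows (see Absil, Mahony and Andrews, 2005).

One might hope that the cycles of a non-optimizing learner are unstable, and hence harmless. With a little more expressiveness, some of them attract.

**Proposition 6.** *In the setting of Theorem 3, suppose the learner corrects features at every state. Suppose also that, for every state $\theta$ and covector $\xi\ne0$, some parallel observation has, in coordinates, the field*

$$X(\theta+u)=-\xi(u)^3v+O(|u|^4),\qquad \xi(v)>0 .$$

*Then either the learner has a representation, or some parallel observation has an attracting nonconstant periodic orbit.*

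### 3.2 Sharpness

**Proposition 7.** *Theorem 3(a) becomes false, even for analytic learners on $\mathbb R^n$, after any one of the following changes:*

*(a) allowing $n=2$;*

*(b) requiring (F2) only for $\dim U\le1$;*

*(c) requiring only one eigenvalue on the imaginary axis at a contested state.*

*Moreover, (d) some rich learners satisfy P1 and have no Riemannian representation.*

## 4 Averaging and Conditioning

Because the geometry is shared, a few familiar observations constrain the way all the others must act. First consider averaging, the update $\theta\mapsto(1-\alpha)\theta+\alpha q$, whose field is $q-\theta$.

**Proposition 8.** *Let $\Theta\subseteq\mathbb R^n$ be open and convex. Suppose a rich learner includes the fields $q_i-\theta$ for affinely independent points $q_0,\dots,q_n$. Then it satisfies P1 if and only if it performs mirror ascent. That is, there is one smooth function $h$ with positive definite Hessian such that each observation evolves by*

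$$\tfrac{d}{dt}\nabla h(\theta)=\nabla\mathit{Bel}_\phi(\theta)$$

*for some objective $\mathit{Bel}_\phi$.*

For these learners there is no skew part, so P1 alone is equivalent to LB4.

Now let $\Theta$ be the set of strictly positive distributions $P=(p_0,\dots,p_n)$ on $W=\{0,\dots,n\}$. The Fisher metric is $F(u,v)=\sum_iu_iv_i/p_i$. For events $\emptyset\ne B\subseteq E$ and functions $V:W\to\mathbb R$, define

$$X_{B|E}(P)=(P|B)-(P|E),\qquad X_V(P)=P\odot(V-\mathbb E_PV),$$

where $\odot$ is the pointwise product. These are the Fisher gradients of $\log P(B|E)$ and $\mathbb E_PV$. The fields $X_{E|W}$ are the *conditioning* updates of Example 3. The *conditional* updates $X_{B|E}$ train on the log loss of predicting $B$ from $E$. The fields $X_V$ are the *Bayesian* (Boltzmann) updates.

**Theorem 9.** *Let $|W|\ge4$.*

*(a) A learner that includes the conditioning updates is flexible at every state. If it is rich, then it satisfies P1 if and only if all of its fields are Fisher gradients.*

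*(b) A learner that includes the conditional and Bayesian updates is rich.*

Chentsov (1982) singles out the Fisher metric by invariance under sufficient statistics. Part (a) gives a dynamical reason to use it: a rich learner that can condition must treat every other observation by natural gradient ascent, or else cycle.

By part (b), an arbitrary smooth update rule can be run alongside Bayesian and conditional updates without cycles exactly when it is a natural gradient. This is an analogue of Akin's theorem, with ordinary probabilistic updates in place of selection. Imaging is not a natural gradient, apart from the two trivial cases (Appendix B). This establishes the claim in Example 3.

## 5 Conclusion

For rich learners, the passage from vector fields to objectives follows from asking that parallel observations obey the same acyclicity axiom as single ones. The objectives and the geometry can then be recovered from the learner's behavior.

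The theorem concerns smooth, finite-dimensional, continuous-time learning, and richness is a real restriction. Bayesian updates alone are not flexible, since they are constant fields in log-odds coordinates. A model whose training conserves a nonconstant smooth function fails (F1). A quantitative version remains open: if a learner's cycles are all slow, must it be close to an optimizer?

## A Proofs of Main Results

We work in charts and write $T=T_\theta\Theta=\mathbb R^n$. Angle brackets denote linear spans, and a *plane* is a two-dimensional linear subspace. For a linear space $R\subseteq\operatorname{End}(T)$, write

$$R^U=\{A\in R:A|_U=0\},\qquad Ry=\{Ay:A\in R\},\qquad R|_U=\{A|_U:A\in R\}.$$

For a bilinear form $G$, let $\operatorname{Sym}_G$ be the space of maps $A$ with $G(Ax,y)=G(Ay,x)$ for all $x,y$. If $X=\nabla^Gf$ vanishes at $\theta$, then differentiating $G(X,\cdot)=df$ gives

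$$G(DX(\theta)x,y)=\partial_x\partial_yf(\theta).\tag{1}$$

So the responses of $G$-gradients are exactly the elements of $\operatorname{Sym}_G$.

### A.1 Criteria for Richness

For an orthonormal triple $\mathbf x=(x_1,x_2,x_3)$, define a linear map into a space of dimension $4n-3$ by

$$\operatorname{ev}_{\theta,\mathbf x}(X)=\big(X(\theta),\ DX(\theta)x_1,\ DX(\theta)x_2\bmod\langle x_1\rangle,\ DX(\theta)x_3\bmod\langle x_1,x_2\rangle\big).$$

Solving for the four components in order shows that $\Psi$ is flexible at $\theta$ if and only if $\operatorname{ev}_{\theta,\mathbf x}$ is surjective on the span of its fields for every $\mathbf x$. Orthonormal triples form a compact set. Hence a finite set that is flexible at $\theta$ is flexible at all nearby states.

Flexibility and $R_\theta(\Psi)$ depend only on the span of the pairs $(X_\phi(\theta),DX_\phi(\theta))$. That span is always attained by finitely many observations.

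**Lemma 10.** *Suppose a linear space $R$ contains $v_\xi\otimes\xi$ for every unit covector $\xi$, where $\xi(v_\xi)=1$ and the $v_\xi$ are bounded. Then $R$ satisfies (F2). In particular, $\operatorname{Sym}_G$ satisfies (F2) whenever $G$ is positive definite.*

*Proof.* Suppose that $y\notin U$ and that a unit covector $\xi$ annihilates $R^Uy+U$. Choose unit covectors $\xi_j\to\xi$ that annihilate $U$ but not $y$. Then $v_{\xi_j}\in R^Uy$, so $1=(\xi_j-\xi)(v_{\xi_j})\to0$, a contradiction.

For the last claim, define $\xi^\sharp$ by $G(\xi^\sharp,\cdot)=\xi$, and take $v_\xi=\xi^\sharp/G(\xi^\sharp,\xi^\sharp)$. ∎

*Proof of Proposition 1.* Let $Q$ be the space of polynomials of degree at most two. By (1) and Lemma 10, the family $\{\nabla^Gq:q\in Q\}$ is flexible everywhere.

Let $M$ be the manifold of triples $(\theta,\mathbf x,\lambda)$, where $\lambda$ is a unit functional on the target of $\operatorname{ev}_{\theta,\mathbf x}$. Its dimension is $n+(3n-6)+(4n-4)<m$. Consider the map $M\times Q^m\to\mathbb R^m$ whose $i$th component is

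$$\lambda\big(\operatorname{ev}_{\theta,\mathbf x}(Y_i+\nabla^Gq_i)\big).$$

This component is a nonconstant affine function of $q_i$ and does not involve the other $q_j$, so the map is a submersion. Its zero set is therefore a manifold of dimension less than $\dim Q^m$, and projects to a null subset of $Q^m$. Outside that subset, every map $\operatorname{ev}_{\theta,\mathbf x}$ is surjective on the span of the learner. ∎

*Proof of Proposition 2.* Flexibility follows from Lemma 10.

Sum the fields of a finite flexible set, and add a parallel observation that cancels the value of the sum at $\theta$. Add a small multiple of the result to the given unstable observation. We obtain a parallel observation with flexible support, vanishing at $\theta$, whose response $A$ still has two eigenvalues of positive real part. The adjoint $A^*$ thus has an invariant plane $Q\subseteq T^*$ on which its trace and determinant are positive.

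We now deflate by rank-one maps, as in Brauer (1952). For a unit covector $\xi\in Q$, adding $-t\,v_\xi\otimes\xi$ to $A$ keeps $Q$ invariant under the adjoint and lowers the trace on $Q$ by $t$. Increase $t$ until the trace or the determinant on $Q$ first vanishes.

If the trace vanishes, both eigenvalues on $Q$ are on the imaginary axis. Otherwise they are $0$ and some $\tau>0$. Let $\eta\in Q$ be a unit eigenvector for $\tau$. After adding $-\tau\,v_\eta\otimes\eta$, the adjoint kills $\eta$ and has trace zero on $Q$, so both eigenvalues are zero. In either case $\theta$ is contested. ∎

### A.2 The Representation Theorem

We use the following form of the Hopf bifurcation theorem. See Crandall and Rabinowitz (1977) for the first part, and Kuznetsov (2004, Chapters 3 and 5) for the second.

**Fact 11.** *Let $X_s$ be a smooth one-parameter family of fields vanishing at $\theta$. Suppose $DX_0(\theta)$ has an algebraically simple eigenvalue $i\nu$, with $\nu>0$, and no eigenvalue $ik\nu$ for an integer $k\ne\pm1$. Suppose the continuation $\lambda(s)$ of $i\nu$ satisfies $\operatorname{Re}\lambda'(0)\ne0$. Then every neighborhood of $0$ contains an $s$ for which $X_s$ has a nonconstant periodic orbit.*

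*The orbit can be taken to be attracting if all eigenvalues other than $\pm i\nu$ have negative real part and the first Lyapunov coefficient*

$$\ell_1=\tfrac1{2\nu}\operatorname{Re}\,p\big(D^3X_0(\theta)(q,q,\bar q)\big)+r$$

*is negative. Here $q$ and $p$ are right and left eigenvectors for $i\nu$ with $p(q)=1$, and $r$ depends only on these and on the first two derivatives of $X_0$ at $\theta$.*

Let $K_\theta\subseteq R_\theta$ be the convex cone of responses of parallel observations that vanish at $\theta$. Its interior is taken in $R_\theta$. Call a plane *neutral* for $A$ if it has a basis $x,y$ such that

$$Ax=ay,\qquad Ay=-bx,\qquad\text{where }a=0\text{ or }ab>0.\tag{2}$$

By the real Jordan form, $A$ has a neutral plane if and only if it has at least two eigenvalues on the imaginary axis.

**Lemma 12.** *If $\theta_0$ is contested, there are a neighborhood $O$ of $\theta_0$ and a nonempty open set $\mathcal P$ of planes with the following property. Every $\theta\in O$ is contested, and for every such $\theta$, each $\Pi\in\mathcal P$ is neutral for some $A\in\operatorname{int}K_\theta$.*

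*Proof.* Let $X_w=\sum_iw_iX_{\phi_i}$ witness that $\theta_0$ is contested, and let $x_0,y_0,a,b$ satisfy (2) for its response. For $(\theta,x,y)$ near $(\theta_0,x_0,y_0)$, consider the linear map

$$w'\longmapsto\big(X_{w'}(\theta),\ DX_{w'}(\theta)x,\ DX_{w'}(\theta)y\bmod\langle x\rangle\big).$$

It is surjective by flexibility and depends continuously on $(\theta,x,y)$. Its value at $w$ is close to $(0,ay,0)$. So it takes exactly that value at some $w'$ close to $w$, which still has positive entries.

Then $X_{w'}(\theta)=0$, and the response sends $x$ to $ay$ and $y$ to $-b'x$, with $b'$ close to $b$. Hence $\langle x,y\rangle$ is neutral. The support is still flexible at $\theta$, so $\theta$ is contested.

Now fix such a triple $(\theta,x,y)$, and choose a finite $\Psi$ with $R_\theta(\Psi)=R_\theta$. Add each member of $\Psi$ with a small positive weight, and correct $w'$ again in the same way. The plane remains neutral. All sufficiently small changes of the resulting weights leave them positive, so the response lies in $\operatorname{int}K_\theta$. ∎

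**Lemma 13.** *Suppose $\Phi$ is flexible at $\theta$, a plane $\Pi$ is neutral for some $A\in\operatorname{int}K_\theta$, and $R_\theta|_\Pi=\operatorname{Hom}(\Pi,T)$. Then both P1 and P2 fail.*

*Proof.* We can perturb $A|_\Pi$ in any direction while staying in $\operatorname{int}K_\theta$. So we may assume that $ab>0$ in (2). Then $A|_\Pi$ has eigenvalues $\pm i\nu$ with $\nu=\sqrt{ab}$, and P2 fails.

The space $R_\theta^\Pi$ induces a space $\bar R$ of endomorphisms of $T/\Pi$. By (F2), $\bar Rz=T/\Pi$ for every $z\ne0$. Let $\bar N\in\bar R$ have maximal rank. If $\bar Nz=0$ with $z\ne0$, choose $\bar N'\in\bar R$ with $\bar N'z\notin\operatorname{im}\bar N$. Then $\bar N+t\bar N'$ has larger rank for small $t\ne0$. So $\bar N$ is invertible.

Let $N\in R_\theta^\Pi$ induce $\bar N$, and let $\bar A$ be the map induced by $A$. For each integer $k$, the polynomial $t\mapsto\det(\bar A+t\bar N-ik\nu I)$ has leading coefficient $\det\bar N\ne0$. Replace $A$ by $A+tN$, for a small real $t$ that is a root of none of these polynomials. Now $i\nu$ is a simple eigenvalue of $A$, and the nonresonance condition of Fact 11 holds.

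Choose $C\in R_\theta$ that is the identity on $\Pi$. For small $\varepsilon>0$, both $A\pm\varepsilon C$ are responses of parallel observations. Interpolating linearly between these gives parallel observations $X_s$, for $|s|<\varepsilon$, that vanish at $\theta$ and have responses $A+sC$. These have the eigenvalue $s+i\nu$, so Fact 11 gives a periodic orbit. ∎

The next lemma produces the geometry at a single state.

**Lemma 14 (Reciprocity).** *Let $R\subseteq\operatorname{End}(T)$ be a linear space satisfying (F2), and suppose that $R|_\Pi\ne\operatorname{Hom}(\Pi,T)$ for every plane $\Pi$. Then $R\subseteq\operatorname{Sym}_G$ for some positive definite bilinear form $G$. Every bilinear form $G'$ with $R\subseteq\operatorname{Sym}_{G'}$ is a multiple of $G$.*

*Proof.* **Step 1: each vector determines a hyperplane.** For independent $x,y$, let $H(x,y)=R^{\langle x\rangle}y$. Since $Rx=T$, we have

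$$n+\dim H(x,y)=\dim R|_{\langle x,y\rangle}\le2n-1 .$$

Also $H(x,y)+\langle x\rangle=T$, by (F2). So $H(x,y)$ is a hyperplane not containing $x$, and $\dim R|_{\langle x,y\rangle}=2n-1$. This hyperplane depends continuously on $y$, being the image of a continuously varying linear map of constant rank.

We claim that it does not depend on $y$. Let $x,y,z$ be independent, let $Q=\langle y,z\rangle$, and let

$$D=\bigcap_{0\ne u\in Q}H(x,u).$$

Take any basis $u,u'$ of $Q$ and any $A\in R^{\langle x,u\rangle}$. For every real $t$,

$$Au'=A(u'+tu)\in H(x,u'+tu).$$

Letting $t\to\infty$ gives $Au'\in H(x,u)$ as well. So $Au'\in D$. By (F2), it follows that $D+\langle x,u\rangle=T$ for every nonzero $u\in Q$.

If $D+\langle x\rangle$ were contained in a hyperplane, that hyperplane would also contain a nonzero $u\in Q$, contradicting the last equality. Hence $\dim D\ge n-1$, and $H(x,y)=D=H(x,z)$. Since $H(x,y)$ depends only on $x$ and the plane $\langle x,y\rangle$, the claim follows. Write $H_x$ for the common hyperplane.

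**Step 2: each plane carries a reciprocity law.** For $\Pi=\langle x,y\rangle$, the hypothesis gives covectors $\xi,\eta$, not both zero, with $\xi(Ay)=\eta(Ax)$ for all $A\in R$. Define a linear map $g_\Pi:\Pi\to T^*$ by $g_\Pi(x)=\xi$ and $g_\Pi(y)=\eta$. Then

$$g_\Pi(u)(Au')=g_\Pi(u')(Au)\qquad(u,u'\in\Pi,\ A\in R),\tag{3}$$

because the difference of the two sides is alternating and vanishes at $(x,y)$.

If $g_\Pi(u)=0$ for some $u\ne0$, then every $g_\Pi(u')$ annihilates $Ru=T$, so $g_\Pi=0$. Thus $g_\Pi$ is injective. Taking $A\in R^{\langle u\rangle}$ in (3) shows that $\ker g_\Pi(u)=H_u$ for each nonzero $u\in\Pi$.

**Step 3: the laws fit together.** We argue as in the fundamental theorem of projective geometry. Fix $e\ne0$, and scale the maps $g_\Pi$ for the planes through $e$ so that they agree at $e$. Together they define a map $g:T\to T^*$ that is linear on each such plane, with $\ker g(u)=H_u$ for $u\ne0$. On any plane, $g(u)$ is a nonzero multiple of $g_\Pi(u)$. Therefore

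$$g(\langle u,u'\rangle)\subseteq\langle g(u),g(u')\rangle\quad\text{for all independent }u,u'.\tag{4}$$

Let $e,y,z$ be independent. By (4), $g$ maps $\langle e,y,z\rangle$ into $\langle g(e),g(y),g(z)\rangle$. These three covectors are independent. Otherwise they would all vanish on some nonzero $u\in\langle e,y,z\rangle$, giving $g(u)(u)=0$, although $u\notin H_u$.

By (4), $g(y+z)=a\,g(y)+b\,g(z)$ for some $a,b$. Then

$$g(e)+a\,g(y)+b\,g(z)=g(e+y+z)\in\langle g(e+y),g(z)\rangle=\langle g(e)+g(y),g(z)\rangle .$$

So $a=1$, and likewise $b=1$. If $e,y,z$ are dependent, they lie in a plane through $e$, where additivity is already known. Hence $g$ is linear.

Two injective linear maps that are proportional at every vector are proportional as maps. So (3) holds with $g$ in place of $g_\Pi$. Setting $G(v,u)=g(u)(v)$ gives $R\subseteq\operatorname{Sym}_G$. Since $u\notin H_u$, we have $G(u,u)\ne0$ for $u\ne0$. By connectedness, either $G$ or $-G$ is positive definite.

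Finally, suppose $R\subseteq\operatorname{Sym}_{G'}$. Taking $A\in R^{\langle u\rangle}$ shows that $G'(\cdot,u)$ annihilates $H_u$. So every nonzero vector is an eigenvector of $u\mapsto g^{-1}(G'(\cdot,u))$, and this map is scalar. ∎

Call a state $\theta$ *tied* if $R_\theta|_\Pi\ne\operatorname{Hom}(\Pi,T)$ for every plane $\Pi$.

**Lemma 15 (Integration).** *Suppose $H^1(\Theta;\mathbb R)=0$, $\Phi$ is flexible everywhere, and every state is tied. Then the learner has a representation. It is unique in the sense of Theorem 3(c), and it is analytic if the learner is.*

*Proof.* Lemma 14 gives a line of bilinear forms at each state. We first check that these lines vary smoothly. Locally, choose a finite flexible set $\Psi$. By (F1), the real weight vectors $w$ with $X_w(\theta)=0$ form a smooth vector bundle. So $R_\theta(\Psi)$ is spanned by matrices $A_j(\theta)$ that depend smoothly on $\theta$. Lemma 14 also applies to $R_\theta(\Psi)$. Hence our line is the full solution space of the smooth linear system $A_j(\theta)\in\operatorname{Sym}_G$, whose rank is constant.

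Normalizing the positive definite element of each line in an auxiliary metric now gives a geometry $G_0$ on $\Theta$.

For $X$ in the span of the learner's fields, let $\alpha_X=G_0(X,\cdot)$. If $X(\theta)=0$ and $A=DX(\theta)$, then at $\theta$ we have

$$d\alpha_X(x,y)=G_0(Ax,y)-G_0(Ay,x)=0 .$$

So at every state, $d\alpha_X$ is a linear function of the value of $\alpha_X$ there. By (F1), there is a bundle map $\beta:T^*\Theta\to\Lambda^2T^*\Theta$ such that

$$d\alpha_X=\beta(\alpha_X)\qquad\text{for all such }X .$$

It is smooth, because it is locally determined by $n$ of the fields.

Fix $\theta$ and independent vectors $x,y,z$. Choose $X$ vanishing at $\theta$ whose response $A$ kills $x$ and $y$. Since $\alpha_X$ vanishes at $\theta$, derivatives of $\beta$ do not contribute to $d(\beta(\alpha_X))$ there. Thus

$$0=dd\alpha_X(x,y,z)=\beta\big(G_0(Az,\cdot)\big)(x,y).$$

By reciprocity, the covector $G_0(Az,\cdot)$ annihilates $x$ and $y$. By (F2), these covectors form a space of dimension at least $n-2$, so they include every covector that annihilates $x$ and $y$. Therefore, for every $\xi\neq0$, the two-form $\beta(\xi)$ vanishes on $\ker\xi$. Equivalently, $\xi\wedge\beta(\xi)=0$.

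In a basis $e^1,\dots,e^n$ of $T^*$ we can thus write $\beta(e^i)=\omega_i\wedge e^i$. Applying the identity to $e^i+e^j$ gives $(\omega_i-\omega_j)\wedge e^i\wedge e^j=0$. So the $k$th coefficient of $\omega_i$ is the same for all $i\ne k$. Let $\omega$ be the covector with these coefficients. Then $\beta(\xi)=\omega\wedge\xi$ for all $\xi$. This determines $\omega$ linearly from $\beta$, so $\omega$ is a smooth one-form, and

$$d\alpha_X=\omega\wedge\alpha_X .$$

We finish with an argument familiar from conformal symplectic geometry (Lee, 1943). Differentiating once more gives $d\omega\wedge\alpha_X=0$. The forms $\alpha_X$ span each cotangent space and $n\ge3$, so $d\omega=0$. Since $H^1(\Theta;\mathbb R)=0$, we can write $\omega=d\rho$. Put $G=e^{-\rho}G_0$. Each form $G(X_\phi,\cdot)$ is then closed, and hence equals $d\mathit{Bel}_\phi$ for some $\mathit{Bel}_\phi$.

For uniqueness, (1) and Lemma 14 show that any other representation has $G'=cG$, for a smooth positive function $c$. Closedness of $c\,d\mathit{Bel}_\phi$ gives $dc\wedge d\mathit{Bel}_\phi=0$ for every $\phi$. By (F1), $dc=0$.

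For an analytic learner, run the construction on a small coordinate ball, normalizing $G_0$ by one diagonal entry. Every object produced is analytic. Uniqueness on that ball shows that the global representation is analytic there. ∎

*Proof of Theorem 3.* Suppose a representation exists. Along a trajectory of $X_\psi$, the function $f=\sum_iw_i\mathit{Bel}_{\phi_i}$ satisfies

$$\dot f=G(X_\psi,X_\psi),\tag{5}$$

which is positive away from equilibria. This gives P1. If $G$ is symmetric, then (1) makes every response self-adjoint, which gives P2. By (1), every state is tied, so (c) follows from Lemma 15.

Conversely, assume P1 or P2. By (F1), a state $\theta$ is tied if and only if, for all $x,y$, the map

$$X\mapsto(X(\theta),DX(\theta)x,DX(\theta)y)\in\mathbb R^{3n}$$

fails to be surjective on the span of the learner. This says that the determinant formed from any $3n$ observations vanishes. These determinants are polynomial in $(x,y)$ and smooth in $\theta$.

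Near a contested state, Lemmas 12 and 13 make them vanish for an open set of pairs $(x,y)$, and hence for all pairs. So every contested state has a neighborhood of tied states. If contested states are dense, then all states are tied by continuity. In the analytic case, all states are tied by the identity theorem and the connectedness of $\Theta$. Lemma 15 now gives a representation.

It remains to show that P2 makes $G$ symmetric. Take $\theta\in O$, $\Pi\in\mathcal P$ and $A\in\operatorname{int}K_\theta$ as in Lemma 12. Reciprocity and (2) give $aG(y,y)=-bG(x,x)$, which forces $a=b=0$. So $A|_\Pi=0$.

Choose a new basis $x,y$ of $\Pi$, orthonormal for the symmetric part of $G$, and put $\kappa=G(x,y)=-G(y,x)$. The space $R_\theta|_\Pi$ has dimension $2n-1$, so it consists of all maps $C:\Pi\to T$ with $G(Cx,y)=G(Cy,x)$. In particular, some $C\in R_\theta$ satisfies

$$Cx=x-\kappa y,\qquad Cy=\kappa x+y .$$

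For small $\varepsilon>0$, the response $A+\varepsilon C\in K_\theta$ has the eigenvalues $\varepsilon(1\pm i\kappa)$. By P2, $\kappa=0$.

So the skew part of $G$ vanishes on an open set of planes at each $\theta\in O$, and therefore vanishes on $O$. By density or analyticity, it vanishes everywhere. ∎

### A.3 Consequences

*Proof of Corollary 4.* For (a), Lemma 12 shows that the restriction of the learner to a small ball around a contested state is rich. Apply Theorem 3 on that ball.

For (b), a representation of a larger learner restricts to one of the smaller learner. Conversely, given a representation, add all $G$-gradient fields. The enlarged learner is flexible by (1) and Lemma 10. It is closed under negation, so every state is contested. It has a representation with the same $G$, so it satisfies P1, and also P2 if $G$ is symmetric. ∎

*Proof of Corollary 5.* This is the argument of Łojasiewicz (1965), in the form used by Absil, Mahony and Andrews (2005). By Lemma 15, the function $f$ in (5) is analytic. Let $\theta^*$ be an accumulation point of the trajectory. Then $\delta(t)=f(\theta^*)-f(\theta(t))$ decreases to zero. If it reaches zero, the trajectory is stationary.

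Otherwise, use the Łojasiewicz inequality: near $\theta^*$, we have $|df|\ge c\,|f(\theta^*)-f|^\mu$ for some $c>0$ and $\mu\in(0,1)$. By (5), also $\dot f\ge c'|df|\,|\dot\theta|$ near $\theta^*$. Together these give

$$|\dot\theta|\le-C\tfrac d{dt}\,\delta^{1-\mu}$$

on a neighborhood of $\theta^*$. Once the trajectory is close enough to $\theta^*$, this length bound prevents it from leaving the neighborhood. It then has finite length, so it converges to $\theta^*$, which must be an equilibrium. ∎

*Proof of Proposition 6.* The proof of Theorem 3(a) uses P1 only to exclude the hypotheses of Lemma 13. So if there is no representation, those hypotheses hold for some $\theta$ and $\Pi$. Let $X_s$ be the family constructed in that lemma.

Choose unit covectors $\xi_1,\dots,\xi_{n-2}$ successively, so that $\xi_i$ annihilates $\Pi$ and all $v_{\xi_j}$ with $j<i$. The matrix $(\xi_i(v_{\xi_j}))$ is triangular with unit diagonal. Hence

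$$N=-\sum_iv_{\xi_i}\otimes\xi_i\in K_\theta$$

kills $\Pi$ and has only the eigenvalue $-1$ on $T/\Pi$. Add a large multiple of the corresponding observation to every $X_s$. The response of $X_0$ is unchanged on $\Pi$, and its other eigenvalues now have negative real part.

Let $\xi\ne0$ annihilate the invariant subspace of those other eigenvalues, and let $Z$ be the cubic field for $\xi$, with vector $v$. In the notation of Fact 11, $\xi(q)\ne0$ and $\xi(v)=2\operatorname{Re}(p(v)\xi(q))$. Therefore

$$\operatorname{Re}\,p\big(D^3Z(\theta)(q,q,\bar q)\big)=-6|\xi(q)|^2\operatorname{Re}\big(\xi(q)p(v)\big)=-3|\xi(q)|^2\xi(v)<0 .$$

Adding a large multiple of $Z$ makes $\ell_1$ negative without changing the first two derivatives at $\theta$. Fact 11 gives an attracting orbit. ∎

*Proof of Proposition 8.* Mirror ascent is a representation with $G=\nabla^2h$, so it satisfies P1.

Conversely, take the representation from Theorem 3. The span of the learner contains all constant fields and the field $-\theta$. Thus $-I\in R_\theta\subseteq\operatorname{Sym}_G$, which says that $G$ is symmetric. The constant fields are $G$-gradients, so $G_{ij}=\partial_jh_i$ for some functions $h_i$. By symmetry, $\sum_ih_i\,d\theta_i$ is closed. It therefore equals $dh$ for some $h$, and $G=\nabla^2h$. ∎

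*Proof of Theorem 9.* (a) Let $\delta_i$ be the point mass at $i$. The differences $X_{\{j\}|W}-X_{\{i\}|W}=\delta_j-\delta_i$ span the constant tangent fields, which gives (F1). Also,

$$X_{\{i,j\}|W}-X_{\{i\}|W}=\frac{p_j}{p_i+p_j}\,(\delta_j-\delta_i).$$

At any state, subtracting a constant field from this one gives a nonzero response whose range is spanned by $e=\delta_j-\delta_i$. By (1) this response lies in $\operatorname{Sym}_F$, so it is a multiple of $e\otimes F(e,\cdot)$.

The tensors $(\delta_j-\delta_i)^{\otimes2}$ span all symmetric two-tensors on the tangent space. Hence the response space of the conditioning updates is $\operatorname{Sym}_F$, and Lemma 10 gives flexibility.

If the whole learner is rich and satisfies P1, it has a representation with some geometry $G$. Both $G$ and $F$ then represent the conditioning updates. The uniqueness in Lemma 15, applied to those updates alone, gives $G=cF$ for a constant $c$. The converse follows from (5).

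(b) Fix a state $P^*$. Combine, with unit weights, the following observations:

- $X_{E|W}$ and $X_{\{0\}|E}$, for each of the $2^n$ events $E\ni0$;
- $X_V$ for $V=\pm\mathbf 1_{\{i\}}$ and each $i\in W$;
- $X_V$ for $V=-2^n\mathbf 1_{\{0\}}/p_0^*$.

Since $\log P(E)+\log P(0|E)=\log p_0$, the sum is the Fisher gradient of $2^n(\log p_0-p_0/p_0^*)$. It vanishes on the whole hyperplane $p_0=p_0^*$. So its response at $P^*$ has a kernel of dimension at least $n-1\ge2$.

It remains to check that the support is flexible. Use the coordinates $p_1,\dots,p_n$. Up to constants, the objectives in the support span all linear functions and all functions $\log(1-\sum_{i\in D}p_i)$ with $D\subseteq\{1,\dots,n\}$. The Hessians of the latter are nonzero multiples of $(\sum_{i\in D}u_i)^2$, and these span all quadratic forms. By (1) and Lemma 10, the support is flexible at $P^*$. So every state is contested. ∎

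## B Counterexamples and a Deferred Calculation

An affine field $b+A\theta$ can have a nonconstant periodic orbit only if $A$ has a nonzero imaginary eigenvalue. Indeed, the velocity along the orbit is a periodic solution of $\dot u=Au$ with mean zero, and any nonzero Fourier coefficient of it is an eigenvector for such an eigenvalue.

*Proof of Proposition 7.* (a) On $\mathbb R^2$, take all the fields

$$X(x,y)=\Big(b_1+a_1x+c\big(y+x^2y+\tfrac13y^3\big),\ \ b_2+a_2y+cx\Big),$$

with real coefficients. Put $m=1+x^2+y^2$. The response space is $\operatorname{Sym}_{G_0}$ for $G_0=\operatorname{diag}(1,m)$. The learner contains the constant fields and is closed under negation, so it is rich.

Suppose one of these fields has a periodic orbit. After reversing time if necessary, we may assume $c\ge0$. The velocity $u$ satisfies $\dot u=(DX)u$, and the off-diagonal entries of $DX$ are nonnegative. This equation preserves the closed positive quadrant and the closed negative quadrant. At some time $u_1=0$, so from then on $u$ lies in one of these quadrants. Both coordinates are then monotone and periodic, and hence constant. So P1 holds.

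By (1), a representation would have $G=\lambda G_0$ for a positive function $\lambda$. The constant fields require $\lambda\,dx$ and $\lambda m\,dy$ to be closed. So $\lambda=\lambda(x)$, and $\lambda(x)(1+x^2+y^2)$ does not depend on $x$. The coefficient of $y^2$ makes $\lambda$ constant, which is a contradiction.

(b) On $\mathbb R^3$, take all fields $b+A\theta$ with

$$\operatorname{tr}A=0,\qquad A_{13}=A_{31},\qquad A_{23}=A_{32},\qquad A_{21}=(1+\varepsilon)A_{12}.$$

For $\varepsilon=0$, the response space $R$ consists of the traceless symmetric matrices. It satisfies $Rx=T$ and $R^{\langle x\rangle}y=x^\perp$ for independent $x,y$, so (F2) holds for $\dim U\le1$. Also, each nonzero member has an eigenvalue in each of the open right and left half-planes. By compactness, both properties persist for small $\varepsilon\ne0$.

The second property leaves no room for a pair of imaginary eigenvalues, so P1 holds. The learner is closed under negation, so it is rich in the weakened sense.

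Now suppose $R\subseteq\operatorname{Sym}_G$. The diagonal members of $R$ force $G$ to be diagonal. The members supported on the positions $13,31$ and $23,32$ force $G$ to be scalar. The member supported on $12,21$ then forces $G=0$. So there is no representation.

(c) Take all fields $b+A\theta$ on $\mathbb R^n$ such that $x^{\mathsf T}Ax+y^{\mathsf T}Ay<0$ for every orthonormal pair $x,y$. They form an open convex cone in the space of affine fields. Such a matrix has negative trace on every invariant plane, so P1 holds. The response space is all of $\operatorname{End}(T)$, so the learner is flexible and has no representation.

For each state, the cone contains a field that vanishes there with response $\operatorname{diag}(0,-1,\dots,-1)$. Because the cone is open, this field is a positive combination of members that span all affine fields. So every state is contested in the weakened sense.

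(d) Take all $G$-gradient fields for a constant nonsymmetric geometry $G$ on $\mathbb R^n$. This learner is rich and satisfies P1, as in Corollary 4. By Theorem 3(c), every representation has a nonsymmetric geometry. ∎

**Imaging is not a natural gradient.** For an idempotent map $f:W\to W$, we have

$$F(f_*P-P,\cdot)=\sum_ip_i\,d\log p_{f(i)} .$$

The exterior derivative of this form is $\sum_{i:f(i)\ne i}dp_i\wedge d\log p_{f(i)}$. If $f$ is neither the identity nor constant, choose $i$ with $j=f(i)\ne i$, and a fixed point $k\ne j$ of $f$. On the pair of tangent vectors $(\delta_i-\delta_k,\ \delta_j-\delta_k)$, this two-form takes the value $1/p_j\ne0$. So the imaging field is not a Fisher gradient, and by Theorem 9 every rich learner that includes it along with conditioning has a cycle.
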